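# Clifford-invariant Hamiltonian properties: characterizing dimension-free learning and memory-less testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a traceless $n$-qubit Hamiltonian with $\|H\|_{\rm op}\le1$, accessed through $U(t)=e^{-iHt}$, with distances measured in normalized Frobenius norm. Arunachalam, Dutt and Escudero Gutiérrez showed that sparse and local Hamiltonians can be tested and learned at a cost independent of $n$. We ask which other properties have such *dimension-free* algorithms, and prove the following.

1. **Testing with limited memory.** Consider adaptive testers that measure after every query and have $n-\omega(1)$ ancillas. A Clifford-invariant property is testable with dimension-free query count and evolution time if and only if it is determined by the heavy Pauli terms of $U(t)$, in a sense made precise below. The ancillas can then be removed altogether. With $n$ ancillas, strictly more properties are testable.
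2. **Testing structured properties.** If the property also has $\varepsilon$-nets of size $\exp(o(4^n))$ for every $\varepsilon$, then it is testable in this model if and only if its members are uniformly approximately sparse.
3. **Learning.** A Clifford-invariant class is learnable with a dimension-free number of queries if and only if it is uniformly approximately sparse. This holds even for coherent, controlled and time-reversed queries. Any $q$-query learner with error $\varepsilon$ for such a class yields a memory-less agnostic learner and tolerant tester with accuracy $O(\varepsilon)$ and $\mathrm{poly}(q/\varepsilon)$ queries.
4. **Locality.** If a class invariant under single-qubit unitaries is learnable to error $\varepsilon$ with $q$ queries, then its members are $2\varepsilon$-close to $O(q^2)$-local operators.

We do not bound classical running time.

## 1 Introduction

Learning a general Hamiltonian from its dynamics takes exponentially many queries, so efficient protocols rely on structure. Bluhm, Caro and Oufkir [BCO24] proposed testing for structure before relying on it. Arunachalam, Dutt and Escudero Gutiérrez [ADE24] then showed that two structures, locality and Pauli sparsity, can be tested and learned at a cost that does not grow with the number of qubits. Their Pauli hashing technique even tests sparsity in this way without quantum memory.

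Later work sharpened the bounds and treated further properties one at a time [ST25, ACE+25, KK26, ELZ26]. It leaves open how far the phenomenon extends. For dense graphs and for affine-invariant properties of functions, the corresponding question was answered by characterization theorems [AFNS09, Yos14]. We look for the same kind of answer here:

> *Which properties of Hamiltonians can be tested or learned at a cost independent of the system size?*

As in the classical theory, we fix a symmetry. The natural one for sparsity is the Clifford group, which permutes the Pauli operators up to sign. Other Clifford-invariant properties include having small Pauli dimension, commuting terms, a Pauli symmetry or a prescribed spectrum.

### 1.1 Problem statement

Let $\mathcal H_n$ be the set of traceless $n$-qubit Hamiltonians with $\|H\|_{\rm op}\le1$. Write $A=\sum_x\widehat A(x)\sigma_x$ for the Pauli expansion of an operator, and $\|A\|_2^2=\sum_x|\widehat A(x)|^2$. "Close" and "far" refer to this norm.

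A *property* $\mathcal P$ is a sequence of nonempty sets $\mathcal P_n\subseteq\mathcal H_n$. We call it

- *Clifford-invariant* if each $\mathcal P_n$ is closed under conjugation by Clifford unitaries;
- *structured* if, for every fixed $\varepsilon>0$, the set $\mathcal P_n$ has an $\varepsilon$-net of size $\exp(o(4^n))$;
- *approximately sparse* if for every $\varepsilon>0$ there is an $s$ such that every member of every $\mathcal P_n$ is $\varepsilon$-close to an operator with at most $s$ Pauli terms.

Being structured is a weak requirement, since a general Hamiltonian has only $4^n-1$ parameters.

**Problem 1.1 (Testing).** Given $H\in\mathcal H_n$, decide whether $H\in\mathcal P_n$ or $H$ is $\varepsilon$-far from $\mathcal P_n$. In *tolerant* testing, decide whether $H$ is $\varepsilon_1$-close to $\mathcal P_n$ or $\varepsilon_2$-far from it.

**Problem 1.2 (Learning).** Given $H\in\mathcal P_n$, output a Hermitian $G$ with $\|H-G\|_2\le\varepsilon$.

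Algorithms must succeed with probability $2/3$, and measurements have finitely many outcomes. We use two access models.

- An *incoherent algorithm with $a$ qubits of memory* works in rounds. In each round it prepares any state on $n+a$ qubits, applies $U(t)\otimes I$ for some real $t$, and measures all the qubits with any POVM. Every choice may depend on earlier outcomes. If $a=0$, the algorithm is *memory-less*.
- A *general algorithm* has unlimited memory and applies arbitrary operations between queries. It may query controlled-$U(t)$ for any classically chosen real $t$.

An incoherent algorithm is *dimension-free* if its number of queries and its times $|t|$ are bounded in terms of the accuracy parameters alone. For general algorithms we only require this of the number of queries. It suffices to consider large $n$, since tomography handles the rest.

### 1.2 Summary of results

| Task | Model | A dimension-free algorithm exists iff $\mathcal P$ is | Reference |
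|---|---|---|---|
| Testing | incoherent, memory $0$ to $n-\omega(1)$ | determined by heavy terms | Theorem 4.1 |
| Testing or tolerant testing, $\mathcal P$ structured | incoherent, memory $0$ to $n-\omega(1)$ | approximately sparse | Theorem 5.3 |
| Learning | memory-less or general | approximately sparse | Theorem 5.3 |

**Table 1.** Characterizations for a Clifford-invariant property $\mathcal P$.

We make three remarks.

(i) The role of limited memory is an open question in [ADE24]. For dimension-free incoherent testing of Clifford-invariant properties, $n-\omega(1)$ qubits test the same properties as no memory, while $n$ qubits test more.

(ii) That paper also notes that it is unclear whether learning implies tolerant testing. For Clifford-invariant classes it does, with polynomial query overhead and no dependence on $n$.

(iii) Our learning results have polynomial bounds. The testing characterizations are qualitative, because they use a regularity lemma with tower-type constants.

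### 1.3 Results

**Testing.** A *subsystem* is a subspace $K\subseteq\mathbb F_2^{2n}$ on which the symplectic form is nondegenerate. Equivalently, it labels the Paulis on some set of qubits in some Clifford frame. For $U=e^{-iHt}$, define

$$\alpha_H(t;x,y)=\widehat U(x)\overline{\widehat U(y)},\qquad \beta_H(t;x,y)=2^{-n}\operatorname{Tr}(\sigma_xU\sigma_yU^\dagger).$$

**Definition 1.3.** Hamiltonians $H,H'\in\mathcal H_n$ are *$\delta$-similar* if there is a subsystem $K$ such that, for all $|t|\le1/\delta$:

1. the Pauli coefficients of $e^{-iHt}$ and $e^{-iH't}$ outside $K$ have modulus at most $\delta$;
2. $|\alpha_H-\alpha_{H'}|\le\delta$ and $|\beta_H-\beta_{H'}|\le\delta$ at $(t;x,y)$, for all $x,y\in K$.

A property is *determined by heavy terms* if for every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$, every Hamiltonian $\delta$-similar to a member of $\mathcal P_n$ is $\varepsilon$-close to $\mathcal P_n$.

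**Result 1.4.** *A Clifford-invariant property has a dimension-free incoherent tester with $n-\omega(1)$ qubits of memory if and only if it is determined by heavy terms. If the property is structured, this holds if and only if it is approximately sparse.*

See Theorems 4.1 and 5.3 for formal statements. The main step is Lemma 3.1. It says that, in a random Clifford frame, any bounded operator with small Pauli coefficients looks like depolarizing noise to these testers.

To prove the lemma, we expand each amplitude over paths of basis strings in a random stabilizer basis. Because the tester measures after every query, paths whose strings are linearly dependent contribute little. On the other paths we compute the Clifford average exactly, and limited memory suppresses all but one term.

**Learning.** The *Pauli dimension* of an operator is the dimension of the span of its Pauli support.

**Result 1.5.** *Suppose a general algorithm learns a Clifford-invariant class to error $\varepsilon$ with $q$ queries. Then every member is $8\varepsilon$-close to an operator of Pauli dimension $O(q+\log(1/\varepsilon))$. Moreover, $\mathrm{poly}(q/\varepsilon)$ memory-less queries suffice for agnostic learning and tolerant testing of the class to accuracy $O(\varepsilon)$.*

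See Theorems 5.1 and 5.2. A query reveals $O(n)$ bits. We show that if $H$ is far from Pauli dimension $m$, then even an approximate description of a random Clifford conjugate of $H$ takes $\Omega(nm)$ bits.

Locality is not Clifford-invariant, but a different symmetry forces it.

**Result 1.6.** *If a general $q$-query algorithm learns to error $\varepsilon$ every conjugate of $H$ by a product of single-qubit unitaries, then $H$ is $2\varepsilon$-close to an $O(q^2)$-local operator.*

See Theorem 5.4. This is a necessary condition only.

**Direct comparison to previous work.** As far as we know, there was no earlier characterization of dimension-free testing or learning for Hamiltonians. The recent testers of Kale and Kallaugher [KK26] cover sparsity, Pauli dimension and several other support properties, using more than $n$ ancillas.

The closest lower bounds concern individual problems: single-copy stabilizer testing [HH24], ancilla-free Clifford testing [HBD+25], and stabilizer testing with limited memory [AS26]. They give polynomial rates in $n$, which our testing theorem does not. Our theorem instead applies to the orbit of every bounded Hamiltonian.

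Bittel and Leone [BL25] showed that the Clifford orbit of a state with high stabilizer entropy looks Haar-random. Lemma 3.1 is a statement of this kind for operators under conjugation, where a memory restriction is necessary (Proposition 4.4).

Several tools are borrowed. Binary orthogonal matrices enter as in the theory of the Clifford commutant [GNW21, BEL+25]. The decomposition into structured, small and pseudorandom parts is the strong regularity method [AFKS00, Tao07].

### 1.4 Discussion and open questions

1. **Stronger testers.** Which properties are testable with $n$ qubits of memory, or with coherent queries? Our testing characterization does not cover these models.
2. **Quantitative bounds.** Can the ancillas in Theorem 4.1 be removed with polynomial overhead?
3. **Other symmetries.** Is there a testing characterization for properties invariant only under single-qubit unitaries?

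## 2 Preliminaries

### 2.1 Notation

For $d\times d$ matrices, $\langle A,B\rangle=\operatorname{Tr}(A^\dagger B)/d$, and $\|A\|_F$ is the unnormalized Frobenius norm. For a set $X$ of Pauli labels, $A_X=\sum_{x\in X}\widehat A(x)\sigma_x$. We write $[x,y]$ for the symplectic form and $A^C=CAC^\dagger$. Unless stated otherwise, $C$ is a uniformly random Clifford unitary and $S$ is its symplectic map, so $\sigma_x^C=\pm\sigma_{Sx}$.

We use the following standard facts.

- Two tuples with the same linear relations and symplectic products are related by a symplectic map (Witt's theorem).
- A subsystem of dimension $2k$ is said to have $k$ qubits. A Clifford moves it to the first $k$ qubits, and this can be done simultaneously for nested subsystems.
- An $m$-dimensional subspace of a subsystem $K$ lies in a subsystem of $K$ with at most $m$ qubits.
- For a subsystem $K$, the map $A\mapsto A_K$ is a normalized partial trace, so $\|A_K\|_{\rm op}\le\|A\|_{\rm op}$.

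We also use $\|U(t)-I+itH\|_{\rm op}\le t^2/2$.

### 2.2 Necessary subroutines

These subroutines use known ideas. Part (a) is Pauli hashing [ADE24] with two fixed maximal commuting subgroups; see also [ZG26]. Part (b) is a gate-set shadow [HIK+23].

**Lemma 2.1.** *Given queries to a unitary $U$, a memory-less algorithm can do the following, with failure probability at most $\gamma$.*

*(a) It can sample either marginal of the distribution $|\widehat U(x_1,x_2)|^2$ on $\mathbb F_2^n\times\mathbb F_2^n$ with one query. Hence $m=O(\theta^{-2}\log(2/(\theta\gamma)))$ queries give a set of size at most $m^2$ containing every $x$ with $|\widehat U(x)|\ge\theta$.*

*(b) It can estimate $|\langle G,U\rangle|^2$ within $\theta$, for each of $M$ known operators with $\|G\|_{\rm op}\le2$, using $O(\theta^{-2}\log(2M/\gamma))$ queries.*

*(c) It can estimate any one value of $\alpha$ or $\beta$ within $\theta$, using $O(\theta^{-2}\log(2/\gamma))$ queries.*

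*Proof.* (a) Apply $U$ to a random basis state $|w\rangle$ and measure, obtaining $z$. By Parseval's identity, $z+w=x_1$ with probability $\sum_{x_2}|\widehat U(x_1,x_2)|^2$. The Hadamard basis gives the other marginal. Take the product of the two lists of samples.

(b) Apply $U$ to a random stabilizer state $\psi$ and measure in a random Clifford basis. The shadow estimator of an observable $O$ is unbiased and has variance at most $3\operatorname{Tr}O^2$ [HKP20]. Take $O=G|\psi\rangle\langle\psi|G^\dagger$. The estimator has variance $O(1)$. Since stabilizer states form a 2-design, its mean is
$$\frac{2^n|\langle G,U\rangle|^2+\|G\|_2^2}{2^n+1}.$$
Use the median of means, with the same data for all $G$.

(c) For $\alpha$, apply (b) to $G=\sigma_x+i^j\sigma_y$ for $j=0,1,2,3$, and polarize. For $\beta$ with $y\ne0$, prepare $(I\pm\sigma_y)/2^n$ with a random sign, apply $U$, measure $\sigma_x$, and multiply by the sign. The values with $y=0$ are known. ∎

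### 2.3 Concentration inequalities

**Fact 2.2.** *If $x_1,\dots,x_m$ are linearly independent and $m\le n$, then $(Sx_1,\dots,Sx_m)$ takes each value with probability at most $(2^m/4^n)^m$.*

Indeed, given the earlier images, Witt's theorem shows that $Sx_i$ is uniform on at least $4^n/2^{i-1}-2^{i-1}\ge4^n/2^m$ vectors.

**Lemma 2.3.** *Let $\nu$ be a measure of mass at most $1$ on $\mathbb F_2^{2n}$, let $L\subseteq\mathbb F_2^{2n}$, and let $m\le n$. Then*
$$\Pr_C\big[\nu(S^{-1}L\setminus V)\ge\eta\text{ for all subspaces }V\text{ with }\dim V<m\big]\le\Big(\frac{2^m|L|}{\eta4^n}\Big)^m.$$

*Proof.* Consider the $\nu^{\otimes m}$-mass of linearly independent tuples in $S^{-1}L$. On the stated event it is at least $\eta^m$. By Fact 2.2, its expectation is at most $(2^m|L|/4^n)^m$. Apply Markov's inequality. ∎

**Fact 2.4.** *Let $W$ be Haar-random on the last $n-k$ qubits, and let $\|A\|_2\le1$ and $\|B\|_{\rm op}\le2$. For an absolute constant $c>0$,*
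$$\Pr\big[|\langle A,B^W\rangle-\mathbb E\langle A,B^W\rangle|>\theta\big]\le4\exp(-c\theta^24^{n-k}).$$

To see this, put $D=2^{n-k}$. A real function on $\mathrm U(D)$ that is $\lambda$-Lipschitz in $\|\cdot\|_F$ deviates from its mean by $\theta$ with probability at most $2\exp(-\Omega(D\theta^2/\lambda^2))$ [MM13]. The real and imaginary parts of our function have $\lambda\le4/\sqrt D$.

## 3 Technical results

### 3.1 Structural lemma for flat operators

In this subsection $d=2^N$. An operator $B$ on $\mathbb C^d$ is *$\delta$-flat* if $\|B\|_{\rm op}\le1$ and $|\widehat B(x)|\le\delta$ for all $x$.

A *strategy* on $\mathbb C^d\otimes\mathbb C^r$ is a rooted tree of depth $q$. Each internal node carries unit vectors $\psi,\psi'$. The edges leaving it carry vectors $\phi$ with $\sum|\phi\rangle\langle\phi|=I$. A root-to-leaf path $h$, called a *history*, determines $\psi_i,\psi_i',\phi_i$ for each round $i$. Given operators $B_i$ on $\mathbb C^d$, the *amplitude* of $h$ is
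$$f(h)=\prod_i\langle\phi_i|B_i|\psi_i\rangle.$$
Summing over the last round first gives $\sum_h|f(h)|^2\le\prod_i\|B_i\|_{\rm op}^2$.

We handle adaptivity with the following bound. Suppose the $B_i$ are contractions that may depend on $C$. Suppose each node $h_{<j}$ of round $j$ is assigned an event $\mathcal E(h_{<j})$ of probability at most $p$ over $C$. Then
$$\mathbb E_C\sum_{h_{<j}}|f(h_{<j})|^2\,\mathbf 1_{\mathcal E(h_{<j})}\le(dr)^qp.\tag{1}$$
This holds because $|f(h_{<j})|^2\le\prod_{i<j}\|\phi_i\|^2$, and these products sum to $(dr)^{j-1}$.

We identify a matrix $B$ with the vector $|B\rangle=\sum B(z,w)|z\rangle|w\rangle$. The two factors are its *output leg* and *input leg*. Put $A_i=\operatorname{Tr}_{\mathbb C^r}|\phi_i\rangle\langle\psi_i|$, and define $A_i'$ from $\psi_i'$ in the same way. Then $A_i$ has rank at most $r$, and $\langle\phi_i|B|\psi_i\rangle=\langle A_i|B\rangle$. Summing over the edges leaving a node gives
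$$\sum|A_i\rangle\langle A_i|=I\otimes\varrho,\qquad\sum\|A_i\|_F^2=d.\tag{2}$$
Here $\varrho$ is the transposed marginal of $\psi_i$, a state of rank at most $r$. The same holds for $A_i'$ with a state $\varrho'$.

**Lemma 3.1.** *For all $q$ and $\gamma>0$ there is a $\delta>0$ such that the following holds for every strategy with $r\le\delta d$. Let $J,J'\subseteq[q]$. Let $B_i$ be $\delta$-flat for $i\in J$ and equal to $I$ otherwise, and likewise for $B_i'$ and $J'$. Put*
$$f(h)=\prod_i\langle\phi_i|B_i^C|\psi_i\rangle,\qquad f'(h)=\prod_i\langle\phi_i|B_i'^C|\psi_i'\rangle,$$
$$e(h)=\prod_{i\notin J}\langle\phi_i|\psi_i\rangle\prod_{i\notin J'}\langle\psi_i'|\phi_i\rangle.$$
*Then*
$$\sum_h\Big|\mathbb E_Cf(h)\overline{f'(h)}-\mathbf 1_{J=J'}\,e(h)\prod_{i\in J}\langle B_i',B_i\rangle\langle A_i,A_i'\rangle\Big|\le\gamma.$$

In the proof, $o(1)$ denotes a quantity that tends to zero with $\delta$ for fixed $q$, uniformly in everything else. Note that $d\ge1/\delta$.

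Call a matrix $F$ *spread* if $\|F\|_F\le1$ and $|\operatorname{Tr}\sigma_xF|^2\le\delta d$ for all $x$. If $B$ is $\delta$-flat, then $B/\sqrt d$ is spread. So is $A_i/\|A_i\|_F$, because its trace norm is at most $\sqrt r$. For a set $c$ of legs and a Pauli $P$, let $P^{\otimes c}$ apply $P$ to each leg in $c$.

**Claim 3.2.** *Let $\Psi$ be a tensor product of spread matrices, and let $c$ be a nonempty set of its legs. For a uniformly random Pauli $P$,*
$$\big\|\mathbb E_PP^{\otimes c}|\Psi\rangle\langle\Psi|P^{\otimes c}\big\|_{\rm op}^2\le\mathbb E_P|\langle\Psi|P^{\otimes c}|\Psi\rangle|^2\le\delta.$$

*Proof.* The middle expression is the squared Frobenius norm of the operator on the left. To bound it, keep only one factor $F$ that $c$ meets.

If $c$ contains one leg of $F$, with marginal $\rho$, we get $\operatorname{Tr}\rho^2/d\le\delta$. If it contains both legs, we get $\sum_xp_x^2$, where $p_x=|\operatorname{Tr}\sigma_xF|^2/d$. This is at most $\delta$, since $p_x\le\delta$ and $\sum_xp_x\le1$. ∎

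*Proof of Lemma 3.1.* Let $D$ be a second, independent random Clifford. Write all matrices in the basis $D|z\rangle$, $z\in\mathbb F_2^N$. This changes neither $f$ and $f'$ nor which matrices are spread.

Put $|A_J\rangle=\bigotimes_{i\in J}|A_i\rangle$, and similarly for the other families. On the $2|J|$ legs, let $\Pi$ project onto the tuples $v=(v_\ell)_\ell$ of linearly independent strings. Define
$$g(h)=\langle A_J|\Pi|B_J^C\rangle\prod_{i\notin J}\langle\phi_i|\psi_i\rangle,$$
and define $g'$ in the same way. Omitting $\Pi$ gives back $f$.

**Step 1: dependent tuples are negligible.** We show that
$$\mathbb E_{C,D}\sum_h|f(h)-g(h)|^2=o(1).\tag{3}$$

For a set $c$ of legs, let $\Pi_c$ project onto the tuples with $\sum_{\ell\in c}v_\ell=0$. Then
$$\Pi_c=\mathbb E_b(Z^b)^{\otimes c},\qquad \Pi=\prod_{c\ne\emptyset}(I-\Pi_c).$$
So $I-\Pi$ is a signed sum of $O_q(1)$ products $\Pi_{c_1}\cdots\Pi_{c_m}$. By passing to a basis of the relations, we may assume $1\le m\le2q$. It suffices to treat one product.

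Its contribution is $\mathbb E_{b_1,\dots,b_m}f^{\mathbf P}$, where $\mathbf P=(P_1,\dots,P_m)$ and $P_s=DZ^{b_s}D^\dagger$. The amplitude $f^{\mathbf P}$ is obtained by multiplying $B_i^C$ by $P_s$ on the left when $c_s$ contains its output leg, and on the right when $c_s$ contains its input leg. The mean squared norm of the contribution is at most
$$\mathbb E\Big|\sum_hf^{\mathbf P}(h)\overline{f^{\mathbf P'}(h)}\Big|,\tag{4}$$
where $\mathbf P'$ uses fresh strings $b_s'$.

The integrand is at most $1$. It depends on $D$ only through the $2m$ Paulis, and is unaffected by their phases. The strings $b_s,b_s'$ are linearly independent with probability $1-o(1)$. By Fact 2.2, we may therefore take all $2m$ Paulis to be independent and uniform, at the cost of a factor $O_q(1)$ and an additive $o(1)$.

Let $j$ be the last round met by some $c_s$. Let $\chi^{\mathbf P}=P_{\rm out}B_j^CP_{\rm in}\psi_j$ be the vector measured in that round. Summing over rounds $j,\dots,q$, the sum in (4) becomes
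$$\sum_{h_{<j}}f^{\mathbf P}(h_{<j})\overline{f^{\mathbf P'}(h_{<j})}\,\langle\chi^{\mathbf P'}|E|\chi^{\mathbf P}\rangle,$$
where $0\le E\le I$ depends only on $h_{<j}$ and $C$.

Apply $|uu'|\le(|u|^2+|u'|^2)/2$ to the two amplitudes and use the symmetry between $\mathbf P$ and $\mathbf P'$. The weight of a history then no longer depends on $\mathbf P'$. By Cauchy–Schwarz over $\mathbf P'$, (4) is at most
$$\mathbb E_{C,\mathbf P}\sum_{h_{<j}}|f^{\mathbf P}(h_{<j})|^2\,\|\omega\|_{\rm op}^{1/2},\qquad\omega=\mathbb E_{\mathbf P'}|\chi^{\mathbf P'}\rangle\langle\chi^{\mathbf P'}|.\tag{5}$$

The Paulis $P_{\rm out}$ and $P_{\rm in}$ are products over two subsets of $[m]$, not both empty. If the subsets differ, these Paulis are independent up to phase and at least one is uniform. Averaging over it gives $\omega\le I/d$.

If the subsets coincide, then
$$\omega=\sum_xp(x)\,\sigma_{Sx}|\psi_j\rangle\langle\psi_j|\sigma_{Sx},\qquad p=|\widehat B_j|^2.$$
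The convolution $\nu=p*p$ has mass at most $1$ and atoms at most $\delta^2$, and
$$\|\omega\|_{\rm op}^2\le\operatorname{Tr}\omega^2=\sum_x\nu(x)\langle\psi_j|\sigma_{Sx}|\psi_j\rangle^2.$$

Fix $\eta>0$ and let $L=\{x:\langle\psi_j|\sigma_x|\psi_j\rangle^2>\eta\}$. Parseval's identity gives $|L|\le d/\eta$. If $\operatorname{Tr}\omega^2>2\eta$, then $\nu(S^{-1}L)>\eta$. For small $\delta$, every subspace of dimension at most $2q$ has $\nu$-mass at most $\eta/2$. Lemma 2.3 therefore bounds the probability of this event by $O_{q,\eta}(d^{-2q-1})$.

By (1), the quantity (5) is at most $(2\eta)^{1/4}+O_{q,\eta}(1/d)$. Since $\eta$ was arbitrary, (3) follows. The same argument applies to $f'$. By Cauchy–Schwarz, we may replace $f\overline{f'}$ with $g\overline{g'}$.

**Step 2: averaging over independent tuples.** Fix $D$. Consider the random Clifford
$$\Gamma:|z\rangle\mapsto(-1)^{Q(z)}|Mz\rangle,$$
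where $M\in\mathrm{GL}(N,2)$ and $Q(z)=\sum_{s\le s'}Q_{ss'}z_sz_{s'}$ are uniform. We may replace $C$ by $\Gamma C$. Since $\Gamma$ is real, conjugation by $\Gamma$ applies $\Gamma$ to every leg.

Let $v,v'$ be independent tuples, viewed as the columns of matrices $V,V'$. Averaging over $Q$ kills $|v\rangle\langle v'|$ unless $VV^T=V'V'^T$. Both matrices have full column rank. So this equation forces $|J|=|J'|$ and
$$v'_{\ell'}=\sum_\ell O_{\ell'\ell}v_\ell$$
for a unique binary matrix $O$ with $O^TO=I$. Conversely, every such $O$ gives a solution. If $|J|\ne|J'|$, we are done.

Otherwise, let $R_O|v\rangle=|Ov\rangle$. This unitary commutes with $\Pi$. The group $\mathrm{GL}(N,2)$ is transitive on independent tuples, so averaging over $M$ turns $|v\rangle\langle Ov|$ into $\Pi R_O^\dagger/\operatorname{Tr}\Pi$. Put $\Psi=d^{-|J|/2}|B_J^C\rangle$ and $\Psi'=d^{-|J|/2}|B_{J'}'^C\rangle$. We obtain
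$$\mathbb E_Cg\overline{g'}=\frac{d^{2|J|}}{\operatorname{Tr}\Pi}\sum_O\mathbb E_C\langle\Psi'|R_O\Pi|\Psi\rangle\cdot\frac{e(h)}{d^{|J|}}\langle A_J|\Pi R_O^\dagger|A'_{J'}\rangle.$$

The prefactor is $1+o(1)$. By (2) and Cauchy–Schwarz,
$$\sum_h|e(h)|\,d^{-|J|}\,\|A_J\|_F\|A'_{J'}\|_F\le1,\tag{6}$$
and these summands do not depend on $D$.

Let $\Theta$ be any fixed product of spread matrices. For $b\ne0$, the Pauli $DZ^bD^\dagger$ is, up to sign, uniform among the non-identity Paulis. Claim 3.2 thus gives
$$\mathbb E_D\|(I-\Pi)\Theta\|^2\le\sum_{c\ne\emptyset}\mathbb E_D\langle\Theta|\Pi_c|\Theta\rangle=o(1).$$
Together with (6), this lets us delete both projectors. Up to an error whose sum over $h$ has mean $o(1)$ over $D$, we are left with $\sum_O\lambda_OT_O(h)$, where
$$\lambda_O=\mathbb E_C\langle\Psi'|R_O|\Psi\rangle,\qquad T_O(h)=\frac{e(h)}{d^{|J|}}\langle A_J|R_O^\dagger|A'_{J'}\rangle.$$
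There are $O_q(1)$ terms, each with $|\lambda_O|\le1$ and $\sum_h|T_O(h)|\le1$. The term with $J=J'$ and $O=I$ is the main term of the lemma.

**Step 3: all other terms are small.** Call round $i$ *inert* if $i\notin J\cup J'$, or if $i\in J\cap J'$ and $O$ fixes both of its legs. For any other term there is a last round $j$ that is not inert.

Each later round contributes to $|T_O|$ a separate factor whose sum over outcomes is at most $1$. It contributes to $\lambda_O$ a factor of modulus at most $1$. We may therefore delete these rounds.

Fix $h_{<j}$. Let $\Phi,\Phi'$ be the normalized tensor products of the earlier $A_i$ with $i\in J$, and of the earlier $A_i'$ with $i\in J'$. (If either product vanishes, so does $T_O$.) Define the contraction
$$X=(\langle\Phi'|\otimes I)R_O(|\Phi\rangle\otimes I).$$
As in (6), the remaining factors from earlier rounds sum to at most $1$. So to bound $\sum_h|T_O|$, it suffices to bound uniformly the sum $\Sigma$ over the outcomes of round $j$.

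*Case 1: $j$ lies in only one of $J,J'$.* By symmetry, say $j\in J$. Then $X$ is a row vector, and (2) gives
$$\Sigma=d^{-1/2}\sum|\langle\phi_j|\psi_j'\rangle|\,\big|X|A_j\rangle\big|\le d^{-1/2}.$$

In the remaining cases $j\in J\cap J'$, and $\Sigma=d^{-1}\sum|\langle A_j'|X|A_j\rangle|$.

Orthogonality of $O$ implies that conjugation by $R_O$ sends a Pauli $P$ on leg $\ell$ to $P^{\otimes c}$ up to phase, where $c$ is the support of column $\ell$. (Check this separately for $X$-type and $Z$-type Paulis.) Let $c$ be the column of the output leg of round $j$. It has odd weight, so it either meets an earlier round or is a single leg of round $j$.

*Case 2: $c$ meets an earlier round.* By Cauchy–Schwarz and (2),
$$\Sigma^2\le\operatorname{Tr}\big[X(I/d\otimes\varrho)X^\dagger\big]=\langle\Phi'|\zeta|\Phi'\rangle.$$
Here $\zeta$ is the marginal on the earlier legs of $R_O(|\Phi\rangle\langle\Phi|\otimes I/d\otimes\varrho)R_O^\dagger$. Since $I/d$ is Pauli-invariant, $\zeta$ is invariant under conjugation by every $P^{\otimes c_0}$, where $c_0\ne\emptyset$ is the earlier part of $c$. Claim 3.2 gives $\Sigma^2\le\sqrt\delta$.

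*Case 3: $c$ is the input leg of round $j$.* Then $R_O$ carries the output leg unchanged to the input leg. Hence $(I\otimes\Lambda)X=X(\Lambda\otimes I)$ for every $\Lambda$. Take $\Lambda$ to be the support projector of $\varrho'$, so that $I\otimes\Lambda$ fixes every $|A_j'\rangle$. Cauchy–Schwarz and (2) give
$$\Sigma^2\le\operatorname{Tr}(\Lambda\otimes\varrho)/d\le r/d\le\delta.$$

*Case 4: $c$ is the output leg of round $j$.* Here we bound $\lambda_O$ instead. The unitary $R_O$ acts trivially on this leg. Round $j$ is not inert, so the column of its input leg must meet an earlier round.

Fix $C$ and write $\Psi=\Psi_<\otimes\Psi_j$, and likewise for $\Psi'$. Then
$$(\langle\Psi'_<|\otimes I)R_O(|\Psi_<\rangle\otimes I)=I\otimes Y$$
for an operator $Y$ on the input leg. Since $\|B_j\|_{\rm op}\le1$, the marginal of $\Psi_j$ on that leg is at most $I/d$. Thus
$$|\langle\Psi'|R_O|\Psi\rangle|^2\le\operatorname{Tr}\big[Y(I/d)Y^\dagger\big]\le\sqrt\delta.$$
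The last inequality is the argument of Case 2, applied to the input leg and to $\Psi_<,\Psi'_<$.

In every case $|\lambda_O|\sum_h|T_O(h)|=o(1)$, which proves the lemma. ∎

### 3.2 Structural lemma for similar Hamiltonians

**Lemma 3.3.** *For all $q,\tau$ and $\gamma>0$ there is a $\delta>0$ such that the following holds. Let $H,H'\in\mathcal H_n$ be $\delta$-similar, and let $n-a\ge1/\delta$. Consider an incoherent algorithm with $a$ qubits of memory that makes $q$ queries, all with $|t|\le\tau$. Its acceptance probabilities on $H^C$ and $H'^C$, averaged over $C$, differ by at most $\gamma$.*

*Proof.* Round the times to a finite set $T\subseteq[-\tau,\tau]$, depending only on $q,\tau,\gamma$, so that each acceptance probability changes by at most $\gamma/10$. By convexity and by refining the POVMs, we may assume that the algorithm is a strategy with $\psi=\psi'$ and a time attached to each node.

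We choose the constants in this order:

1. a small $\eta>0$, depending on $q$ and $\gamma$;
2. a non-increasing sequence $\delta_k$, where $\delta_k$ is valid in Lemma 3.1 for the error $\gamma/(10|T|^q4^q(2\cdot4^k)^{2q})$;
3. $\delta\le1/\tau$, small in terms of all the bounded quantities below.

**Regularity.** Let $K^*$ witness similarity. We build subsystems $\{0\}=K_0\subseteq K_1\subseteq\cdots$ of $K^*$, where $K_i$ has $k_i$ qubits.

The subsystem $K_{i+1}$ contains $K_i$ and every label whose coefficient exceeds $\delta_{k_i}$ in modulus, for either evolution at some $t\in T$. These labels lie in $K^*$ provided $\delta\le\delta_{k_i}$. We can take $k_{i+1}\le2k_i+2|T|/\delta_{k_i}^2$. So the sizes reached in $\lceil2|T|/\eta\rceil$ steps are bounded in terms of $q,\tau,\gamma$, and we may choose $\delta$ small enough for all these steps.

The total squared weight of both evolutions over all $t\in T$ is $2|T|$. Hence some step $K\subseteq K'$ adds weight at most $\eta$. After conjugating both Hamiltonians by one Clifford, $K$ and $K'$ are the first $k$ and $k'$ qubits. For either evolution and each $t\in T$, write
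$$U=U_K+U^{\rm sml}+U^{\rm flat},\qquad U^{\rm sml}=U_{K'}-U_K,\qquad U^{\rm flat}=U-U_{K'}.$$
The last two terms have operator norm at most $2$. Moreover $\|U^{\rm sml}\|_2^2\le\eta$, and all coefficients of $U^{\rm flat}$ have modulus at most $\delta_k$.

**The small part.** Let $f$ and $\widetilde f$ be the amplitudes for $U^C$ and $\widetilde U^C$, where $\widetilde U=U-U^{\rm sml}$. Put $Y=(U^{\rm sml})^\dagger U^{\rm sml}$, taken at the time of the node in question. Telescoping and $\|\widetilde U\|_{\rm op}\le3$ give
$$\mathbb E_C\sum_h|f-\widetilde f|^2\le q9^q\sum_j\mathbb E_C\sum_{h_{<j}}|f(h_{<j})|^2\langle\psi_j|Y^C|\psi_j\rangle.$$

The operator $Y$ is positive and supported on $K'$, so $|\widehat Y(x)|\le\widehat Y(0)\le\eta$. The set
$$L=\{x:|\langle\psi_j|\sigma_x|\psi_j\rangle|>4^{-k'}\}$$
has size at most $16^{k'}2^n$. Apply Lemma 2.3 with $\nu$ uniform on $K'$, threshold $4^{-k'}$, and $m=2q+1$. Except with probability $O_{q,k'}(2^{-n(2q+1)})$, the set $K'\cap S^{-1}L$ lies in a subspace of dimension $2q$. In that case
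$$\langle\psi_j|Y^C|\psi_j\rangle\le\eta(4^q+1).$$
Using (1) for the exceptional event,
$$\mathbb E_C\sum_h|f-\widetilde f|^2\le q^29^q(4^q+1)\eta+O_{q,k'}(2^{-n}).$$
The coefficient of $\eta$ does not depend on $k$ or $k'$. Since $n\ge1/\delta$, our choices of $\eta$ and $\delta$ can ensure that $\sum_h\big|\mathbb E|f|^2-\mathbb E|\widetilde f|^2\big|\le\gamma/10$.

**The flat part.** Write $C=C_1(I\otimes C_2)$, with $C_1$ and $C_2$ uniform and independent and $C_2$ acting on the last $n-k$ qubits. Fix $C_1$ and absorb it into the strategy. Count the first $k$ qubits as memory, so that $r/d=4^k2^{a-n}\le\delta_k$. We have
$$\widetilde U=\sum_{x\in K}\sigma_x\otimes\big(\widehat U(x)I+B_x\big),$$
where each $B_x/2$ is $\delta_k$-flat.

For each of the $|T|^q$ sequences of times, expand $|\widetilde f|^2$ into $(2\cdot4^k)^{2q}$ terms. Absorb the factors $\sigma_x$ into $\psi_i$ and $\psi_i'$. Each term then has the form in Lemma 3.1, with a coefficient of modulus at most $4^q$. Apply that lemma and keep the histories that use the given times.

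Up to total error $\gamma/10$, this expresses $\mathbb E_{C_2}|\widetilde f|^2$ as a sum of boundedly many terms. Each term is a product of $q$ numbers of the form
$$\alpha_H(t;x,x')\quad\text{or}\quad\langle B_{x'},B_x\rangle\qquad(x,x'\in K),\tag{7}$$
times a function of $h$. That function does not depend on the Hamiltonian, and has $\ell_1$-norm at most $1$ by (6).

**Comparison.** Write $U=\sum_{u\in K'}\sigma_u\otimes F_u$. The values of $\beta_H$ on $K'$ are the matrix entries of the map
$$\rho\mapsto\sum_{u,u'\in K'}\langle F_{u'},F_u\rangle\,\sigma_u\rho\,\sigma_{u'}.$$
The maps $\rho\mapsto\sigma_u\rho\sigma_{u'}$ are linearly independent. So each $\langle F_{u'},F_u\rangle$ is a linear combination of these values of $\beta_H$, with coefficients depending only on $k'$. Furthermore,
$$\langle B_{x'},B_x\rangle=\sum_v\Big(\langle F_{(x',v)},F_{(x,v)}\rangle-\alpha_H\big(t;(x,v),(x',v)\big)\Big),$$
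where $v$ ranges over the Paulis on the middle $k'-k$ qubits.

By similarity, the numbers (7) for $H$ and $H'$ differ by $O_{k'}(\delta)$. For small $\delta$, the two expressions are therefore within $\gamma/10$ in $\ell_1$-norm. The errors add up to at most $7\gamma/10$. ∎

### 3.3 Structural lemma for Clifford orbits

**Lemma 3.4.** *Let $1\le m\le n/100$ and $\varepsilon\ge2^{-n/100}$. If $H\in\mathcal H_n$ is $4\varepsilon$-far from every operator of Pauli dimension less than $m$, then*
$$\Pr_C[\|H^C-H\|_2\le\varepsilon]\le2^{-nm/8}.$$

*Proof.* Put $\nu=\widehat H^2$ and $L=\{x:\nu(x)>2^{-3n/2}\}$, so $|L|\le2^{3n/2}$. Let $B=H-H_L$.

Suppose first that $\|B\|_2\le2\varepsilon$. If $\|H^C-H\|_2\le\varepsilon$, then $H^C$ has squared weight at most $9\varepsilon^2$ outside $L$. Hence $\nu(S^{-1}L\setminus V)\ge7\varepsilon^2$ whenever $\dim V<m$. By Lemma 2.3, this has probability at most $(2^{m-n/2}/\varepsilon^2)^m\le2^{-nm/8}$.

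Now suppose that $\|B\|_2>2\varepsilon$. If $\|H^C-H\|_2\le\varepsilon$, then
$$Y:=\langle H,B^C\rangle\ge\|B\|_2^2-\varepsilon\|B\|_2\ge2\varepsilon^2.$$
Write $C=\Gamma C_0$, where $\Gamma$ is diagonal with entries $(-1)^{Q(z)}$ for a random quadratic form $Q$, and fix $C_0$. Then
$$Y=\sum_{z,w}c(z,w)(-1)^{Q(z)+Q(w)},\qquad c(z,w)=2^{-n}\,\overline{H(z,w)}\,B^{C_0}(z,w).$$

The measure $\mu=|c|$ has mass at most $1$. By Cauchy–Schwarz, each of the events $z=v$, $w=v$ and $z+w=v$ has $\mu$-mass at most $2^{-n/4}$. For the first two, use that the rows and columns of $H$ have norm at most $1$. For the third, use
$$2^{-n}\sum_w|B^{C_0}(w+v,w)|^2=\sum_b\widehat{B^{C_0}}(v,b)^2\le2^{-n/2}.$$

The moment $\mathbb E_QY^{2m}$ is at most the $\mu^{\otimes2m}$-mass of the tuples with $\sum_i(z_iz_i^T+w_iw_i^T)=0$. For such a tuple, the matrix formed by the $4m$ columns has a self-orthogonal row space, and so has rank at most $2m$. Thus, for at least $m$ indices $i$, one of $z_i$, $w_i$, $z_i+w_i$ lies in the span of the earlier pairs. It follows that
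$$\mathbb E_QY^{2m}\le4^m\big(3\cdot2^{4m}\cdot2^{-n/4}\big)^m.$$
Markov's inequality gives $\Pr[Y\ge2\varepsilon^2]\le(3\cdot2^{4m-n/4}/\varepsilon^4)^m\le2^{-nm/8}$. ∎

## 4 Testing with limited quantum memory

### 4.1 Testing Clifford-invariant properties

The following tester works for every property determined by heavy terms.

> **Algorithm 1: Canonical memory-less tester**
>
> **Input:** Queries to $U(t)$, and the parameter $\delta=\delta(\varepsilon)$ of Definition 1.3.
>
> 1. Let $T$ be a grid in $[0,1/\delta]$ with spacing $\delta/20$.
> 2. Use Lemma 2.1(a) to find a set containing all $x$ with $|\widehat{U(t)}(x)|\ge\delta/2$ for some $t\in T$. Let $K$ be a smallest subsystem containing this set.
> 3. Use Lemma 2.1(c) to estimate $\alpha_H$ and $\beta_H$ within $\delta/4$ on $T\times K\times K$.
>
> **Output:** Accept if and only if some $H'\in\mathcal P_n$ matches all the estimates within $\delta/4$, and all coefficients of $e^{-iH't}$ outside $K$ have modulus at most $\delta/2$ for $t\in T$.

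**Theorem 4.1.** *Let $\mathcal P$ be Clifford-invariant, and suppose $n-a(n)\to\infty$. The following are equivalent.*

1. *$\mathcal P$ has a dimension-free incoherent tester with $a(n)$ qubits of memory.*
2. *$\mathcal P$ is determined by heavy terms.*
3. *$\mathcal P$ has a dimension-free memory-less tester that uses only forward evolution.*

*Proof.* (1)⇒(2). Take a tester for distance $\varepsilon$, and let $\delta$ be given by Lemma 3.3 with $\gamma=1/4$. Let $n$ be large, and let $H'$ be $\delta$-similar to $H\in\mathcal P_n$. The tester accepts $H^C$ with probability at least $2/3$. So it accepts $H'^C$ with average probability greater than $1/3$. All conjugates of $H'$ have the same distance from $\mathcal P_n$, so $H'$ is not $\varepsilon$-far.

(2)⇒(3). Run Algorithm 1 with total failure probability $1/3$. The size of $K$, and hence the cost, is bounded in terms of $\delta$. Assume that the subroutines succeed. If $H\in\mathcal P_n$, then $H'=H$ makes the tester accept.

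Conversely, suppose it accepts with witness $H'$. The Pauli coefficients of the evolution are $1$-Lipschitz in $t$, and $\alpha,\beta$ are $2$-Lipschitz. Negating $t$ conjugates the coefficients and swaps $x$ and $y$ in $\beta$. So the conditions on the grid imply that $H$ and $H'$ are $\delta$-similar. Hence $H$ is $\varepsilon$-close to $\mathcal P_n$.

(3)⇒(1) is immediate. ∎

### 4.2 Testing structured properties

**Theorem 4.2.** *A structured Clifford-invariant property that is determined by heavy terms is approximately sparse.*

*Proof.* Fix $\varepsilon$, let $\delta=\delta(\varepsilon)$, and let $T$ be the grid of Algorithm 1. For $H\in\mathcal P_n$, choose a subsystem $K$ containing all $x$ with $|\widehat{U(t)}(x)|\ge\delta/2$ for some $t\in T$. We can take $K$ to have $k\le4|T|/\delta^2$ qubits, and by invariance these can be the first $k$.

Put $B=H-H_K$. We claim that $\|B\|_2\le4\varepsilon$ once $n$ exceeds a threshold independent of $H$. Since $H_K$ has at most $4^k$ terms, and bounded $n$ is trivial, this proves the theorem.

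Suppose that $\|B\|_2>4\varepsilon$. Let $H'=H^W$, with $W$ Haar-random on the last $n-k$ qubits. The values of $\alpha$ and $\beta$ on $K$ are unchanged. Each coefficient of $U(t)^W$ outside $K$ has mean zero. By Fact 2.4 and a union bound, all of them have modulus at most $\delta/2$ for $t\in T$, with probability $1-o(1)$. In that case $H'$ is $\delta$-similar to $H$, so it is $\varepsilon$-close to $\mathcal P_n$.

Now take an $\varepsilon$-net in $\mathcal P_n$ of size $\exp(o(4^n))$. We have $\mathbb EB^W=0$, and $k$ is bounded. By Fact 2.4, with probability $1-o(1)$ every net point $G$ satisfies $|\langle G,B^W\rangle|\le4\varepsilon^2$. Since $\langle H',B^W\rangle=\|B\|_2^2$, this gives
$$\|H'-G\|_2\ge\frac{\langle H'-G,B^W\rangle}{\|B\|_2}>3\varepsilon.$$
So $H'$ is $2\varepsilon$-far from $\mathcal P_n$, a contradiction. ∎

Let $H_0$ be diagonal with entries $(-1)^{z_1+z_2z_3+z_4z_5+\cdots}$. It is a traceless Hermitian Clifford unitary, and its Pauli coefficients have modulus at most $2^{-\lfloor(n-1)/2\rfloor}$.

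**Corollary 4.3.** *Neither of the following properties has a dimension-free incoherent tester with $n-\omega(1)$ qubits of memory: having pairwise commuting Pauli terms, and being a linear combination of at most $p(n)$ Clifford unitaries, for a fixed polynomial $p\ge1$.*

*Proof.* Both properties are Clifford-invariant. Each lies in a union of $2^{\mathrm{poly}(n)}$ linear spaces of dimension $O(2^n)$, so each is structured. Both contain $H_0$, so neither is approximately sparse. Apply Theorems 4.1 and 4.2. ∎

### 4.3 Testing with $n$ qubits of memory

**Proposition 4.4.** *Some Clifford-invariant property has a dimension-free incoherent tester with $n$ qubits of memory, but none with $n-\omega(1)$ qubits.*

*Proof.* Define
$$\kappa(H)=\sum_{x,y}\widehat H(x)^2\widehat H(y)^2(-1)^{[x,y]},\qquad\mathcal P_n=\{H\in\mathcal H_n:\kappa(H)\le1/2\}.$$
If $\kappa(H)\le1/2+\varepsilon$, then $(1-\varepsilon)H\in\mathcal P_n$. So to test $\mathcal P$ it suffices to estimate $\kappa$ within $\varepsilon/2$.

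With $n$ ancillas, a Bell measurement of the Choi state samples from $|\widehat{U(t)}|^2$. For two samples $x,y$, the statistic $t^{-4}(-1)^{[x,y]}\mathbf 1_{x,y\ne0}$ has mean $\kappa(H)+O(t)$. This gives a tester with $\mathrm{poly}(1/\varepsilon)$ queries.

On the other hand, $\kappa$ is $4$-Lipschitz on $\mathcal H_n$ and $\kappa(H_0)=1$. So $H_0$ is at distance at least $1/8$ from $\mathcal P_n$. By Fact 2.4, for large $n$ some unitary conjugate $H'$ of $H_0$ has all its coefficients of modulus at most $2^{-3n/4}$. The matrix $((-1)^{[x,y]})_{x,y}$ has norm $2^n$, so
$$\kappa(H')\le2^n\sum_x\widehat{H'}(x)^4\le2^{-n/2},$$
and $H'\in\mathcal P_n$.

Both evolutions have the form $\cos(t)I-i\sin(t)H$. So for any fixed $\delta$ and large $n$, the two Hamiltonians are $\delta$-similar with $K=\{0\}$. Thus $\mathcal P$ is not determined by heavy terms, and Theorem 4.1 applies. ∎

## 5 Learning with and without quantum memory

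Throughout this section $q\ge1$ and $0<\varepsilon<1/2$.

### 5.1 Lower bound in an unknown Clifford frame

**Theorem 5.1.** *Let $H\in\mathcal H_n$. If a general $q$-query algorithm learns every Clifford conjugate of $H$ to error $\varepsilon$, then $H$ is $8\varepsilon$-close to an operator of Pauli dimension $O(q+\log(1/\varepsilon))$.*

*Proof.* Let $\mathcal D$ be the completely depolarizing channel on $n+1$ qubits. For every channel $\mathcal E$ on these qubits, comparing Choi matrices shows that $4^{n+1}\mathcal D-\mathcal E$ is completely positive.

Replacing every query by $\mathcal D$ gives an output distribution $\mu$ that does not depend on the Hamiltonian. The true output distribution is therefore at most $4^{(n+1)q}\mu$. Averaging the success probability over $C$ gives
$$\tfrac23\le2^{4nq}\sup_G\Pr_C[\|H^C-G\|_2\le\varepsilon]\le2^{4nq}\Pr_C[\|H^C-H\|_2\le2\varepsilon].$$

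Put $m=33q$. If $n<100\max\{m,\log_2(1/\varepsilon)\}$, the trivial bound $2n$ on the Pauli dimension suffices. Otherwise, suppose $H$ were $8\varepsilon$-far from every operator of Pauli dimension less than $m$. Lemma 3.4 would bound the right-hand side by $2^{-nq/8}<2/3$, a contradiction. ∎

### 5.2 From any learner to a memory-less agnostic learner

**Theorem 5.2.** *Let $\mathcal P_n\subseteq\mathcal H_n$ be Clifford-invariant and learnable to error $\varepsilon$ by a general $q$-query algorithm. Then a memory-less algorithm making $\mathrm{poly}(q/\varepsilon)$ queries to $U(\varepsilon^2)$ does the following for every $H\in\mathcal H_n$, with probability $2/3$. It estimates $\operatorname{dist}(H,\mathcal P_n)$ within $O(\varepsilon)$, and it outputs $G\in\mathcal P_n$ with*
$$\|H-G\|_2\le\operatorname{dist}(H,\mathcal P_n)+O(\varepsilon).$$

*Proof.* **Few orbits.** Let $H_1,\dots,H_M\in\mathcal P_n$ have Clifford orbits that are pairwise more than $2\varepsilon$ apart. Run the learner on $H_i^C$ and average over $C$. Let $p_i(t_1,\dots,t_j)$ be the probability that its first $j$ query times are $t_1,\dots,t_j$. Let $\rho_i$ be its unnormalized state on this event after query $j$, so that $\operatorname{Tr}\rho_i=p_i(t_1,\dots,t_j)$.

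For fixed times, $\rho_i$ is a fixed linear function of
$$\mathbb E_C\bigotimes_{l\le j}(V_l\otimes V_l^\dagger),$$
where $V_l$ is the controlled evolution of $H_i^C$ at time $t_l$. By Witt's theorem, tuples of at most $2q$ Pauli labels fall into $2^{O(q^2)}$ orbits. So these averages, and hence the $\rho_i$, span a space of dimension at most $\Delta=2^{O(q^2)}$.

Among the $\rho_i$, choose a basis of their real span with maximal volume. By Cramer's rule, every $\rho_i$ has coordinates in $[-1,1]$ in this basis. Since the basis elements are positive, every $\rho_i$ is at most their sum. Applying the measurement that selects the next time gives
$$\sum_{t_{j+1}}\max_ip_i(t_1,\dots,t_{j+1})\le\Delta\max_ip_i(t_1,\dots,t_j).$$
The same holds with the output in place of $t_{q+1}$. Therefore
$$\sum_G\max_i\Pr_i[\text{output }G]\le\Delta^q.$$
No output is correct for two different orbits, so the left side is at least $2M/3$. Thus $M\le2^{O(q^3)}$.

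Take a maximal such family. By Theorem 5.1, each $H_i$ is $8\varepsilon$-close to its restriction to a subsystem with at most $k=O(q+\log(1/\varepsilon))$ qubits. Let $\mathcal G\subseteq\mathcal H_n$ be the union of the orbits of these restrictions. Every member of $\mathcal P_n$ is $10\varepsilon$-close to $\mathcal G$, and every member of $\mathcal G$ is $8\varepsilon$-close to $\mathcal P_n$. So it suffices to solve the problem for $\mathcal G$.

**A short list.** Let $G^*\in\mathcal G$ be closest to $H$. Let $V$ be the span of its support, so $\dim V\le2k$. Put $t=\varepsilon^2$, and take $m$ samples from each marginal in Lemma 2.1(a). Choose a subsystem $K$ with at most $2m$ qubits that contains the product of the two spans.

Let $V_1$ be the projection of $V$ to the first coordinate. At most $2k$ samples can land in $V_1$ outside the span of the earlier samples, and the probability of doing so is non-increasing. So the expected mass of $V_1$ outside the final span is at most $2k/m$. The same holds for the second coordinate.

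Thus $\|U(t)_{V\setminus K}\|_2^2\le40k/m$ with probability $0.9$. For a suitable $m=\mathrm{poly}(k/\varepsilon)$, Taylor expansion then gives
$$\|H_{V\setminus K}\|_2\le t^{-1}\|U(t)_{V\setminus K}\|_2+t/2\le\varepsilon^2.$$

Enlarge $K$ by $2k$ qubits, or by all remaining qubits if there are fewer, to obtain a subsystem $K^+$. Some Clifford acting trivially on $K$ moves the support of $G^*$ into $K^+$. Averaging the result over conjugations by Paulis on the qubits outside $K$ gives $G^*_K$. So some conjugate $G$ of $G^*$, supported on $K^+$, satisfies
$$\langle H,G\rangle\ge\langle H,G_K^*\rangle\ge\langle H,G^*\rangle-\varepsilon^2.$$
Hence $\|H-G\|_2^2\le\|H-G^*\|_2^2+2\varepsilon^2$.

A conjugate is determined by the signed images of a basis of its support. So at most $M(2|K^+|)^{2k}=2^{\mathrm{poly}(q/\varepsilon)}$ members of $\mathcal G$ are supported on $K^+$.

**Selection.** For $G,H\in\mathcal H_n$, Taylor expansion gives
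$$|\langle e^{-itG},e^{-itH}\rangle|^2=1-t^2\|H-G\|_2^2+O(t^3).$$
Apply Lemma 2.1(b) with accuracy $t^3$ to the evolutions of all members of the list. With $\mathrm{poly}(q/\varepsilon)$ queries, this estimates all their distances to $H$ within $O(\varepsilon)$. Output the smallest estimate, together with a member of $\mathcal P_n$ that is $8\varepsilon$-close to the minimizer. ∎

We can now collect the equivalences.

**Theorem 5.3.** *Let $\mathcal P$ be Clifford-invariant, and suppose $n-a(n)\to\infty$. The following are equivalent.*

1. *$\mathcal P$ is approximately sparse.*
2. *$\mathcal P$ has a dimension-free memory-less learner.*
3. *$\mathcal P$ has a dimension-free general learner.*
4. *$\mathcal P$ is structured and has a dimension-free memory-less tolerant tester for all $\varepsilon_1<\varepsilon_2$.*
5. *$\mathcal P$ is structured and has a dimension-free incoherent tester with $a(n)$ qubits of memory.*

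*Proof.* (1)⇒(2). Suppose $H$ is $\varepsilon$-close to $s$-sparse. Its coefficients of modulus below $\theta=\varepsilon/\sqrt s$ have total squared weight at most $2\varepsilon^2$. Every other label satisfies $|\widehat{U(\theta)}(x)|\ge\theta^2/2$, so Lemma 2.1(a) finds a bounded set $X$ containing all these labels.

For $x\ne0$, we have $\alpha_H(t;x,0)=-it\widehat H(x)+O(t^2)$. Using a small enough $t$ and Lemma 2.1(c), estimate each coefficient in $X$ within $\varepsilon/\sqrt{|X|}$. The total error is at most $\sqrt3\,\varepsilon$.

(3)⇒(4). Theorem 5.2 gives the tester. By Theorem 5.1, $\mathcal P$ is approximately sparse, so it has $\varepsilon$-nets of size $2^{O_\varepsilon(n)}$.

(5)⇒(1) follows from Theorems 4.1 and 4.2. The implications (2)⇒(3) and (4)⇒(5) are immediate. ∎

### 5.3 Lower bound in an unknown local frame

Let $H_{>k}$ be the sum of the terms of $H$ that act on more than $k$ qubits.

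**Theorem 5.4.** *Let $H\in\mathcal H_n$. If a general $q$-query algorithm learns $H^g$ to error $\varepsilon$ for every $g\in\mathrm{SU}(2)^{\otimes n}$, then $\|H_{>k}\|_2\le2\varepsilon$ for some $k=O(q^2)$.*

*Proof.* Let $g=\bigotimes_ig_i$ be Haar-random. Let $F(g)$ be its density conditioned on a fixed output $G$. Then $F$ has degree at most $4q$ in the entries of each $g_i$ and their conjugates. So, as a function of $g_i$, it involves only representations of spin at most $2q$.

The Paulis acting on exactly a set $R$ of qubits span $(\mathbb R^3)^{\otimes R}$. On this space, conjugation by $g$ is a tensor product $\pi(g)$ of spin-$1$ representations. Let $v,w$ be unit vectors in it, and let $m$ be even.

Let $\Lambda$ project $m$ spin-$1$ particles onto total spin at most $2q$. By Schur orthogonality, the contraction $\mathbb E[F(g)\pi(g)^{\otimes m}]$ vanishes on the kernel of $\Lambda^{\otimes R}$. Hence
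$$\mathbb E\big[F(g)\langle w,\pi(g)v\rangle^m\big]\le\|\Lambda^{\otimes R}v^{\otimes m}\|.\tag{8}$$

To bound the right side, visit the sites of $R$ in order. At each site, choose one of the three axes at random, and measure the spin along it in all $m$ copies. The site *passes* if the outcomes have sum at most $2q$ in absolute value. The operator for passing dominates $\Lambda$. So the square of the right side of (8) is at most the probability that all sites pass.

Given the earlier axes and outcomes, the $m$ copies remain in a product state. In any spin-$1$ state, the variances along the three axes sum to at least $2-1=1$. So along some axis, the independent outcomes have total variance at least $m/3$. By the Berry–Esseen theorem, the site passes along that axis with probability $O(q/\sqrt m)$. This is at most $1/4$ for a suitable $m=O(q^2)$.

Each site therefore passes with conditional probability at most $3/4$. By (8) and Jensen's inequality,
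$$\mathbb E\big[F(g)|\langle w,\pi(g)v\rangle|\big]\le(3/4)^{|R|/(2m)}.$$
This is at most $1/10$ when $|R|>k:=20m$. Summing over these $R$ and applying Cauchy–Schwarz gives
$$\mathbb E\big[|\langle G_{>k},H^g_{>k}\rangle|\;\big|\;G\big]\le\tfrac1{10}\|G_{>k}\|_2\|H_{>k}\|_2.$$

Suppose that $\|H_{>k}\|_2>2\varepsilon$. Whenever the learner succeeds, $G_{>k}$ is nonzero and makes an angle of at most $\pi/6$ with $H^g_{>k}$. By Markov's inequality, this has probability at most $1/(10\cos(\pi/6))<2/3$, a contradiction. ∎
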